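\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{The optimal convergence factor in the field of values bound on ideal GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonsingular complex matrix, let $\tau$ be the product of the distances from the origin to the fields of values of the matrix and of its inverse. Liesen and Tich\'y showed that the $k$th ideal GMRES approximation is at most $(1-\tau)^{k/2}$. Under the same assumptions we prove the bound $1/(1+2(k-1)\tau)$, which for each fixed $k\ge2$ is sharp to first order in $\tau$. For $0<\tau=\cos^2\beta<1$ we also prove the bound $\min\{2,1+C\sqrt\tau\}\,\rho^k$, where $\rho=\sin\frac{\pi\beta}{2\pi-2\beta}$ and $C$ is an absolute constant, and we show that no bound depending only on $\tau$ and $k$ can be smaller than $\rho^k$. As $\tau\to0$, the best exponent that can replace $k/2$ is therefore $(2+o(1))(k-1)$, uniformly in $k\ge2$.
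\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ be nonsingular, and let $\pi_k$ denote the set of complex polynomials $p$ of degree at most $k$ with $p(0)=1$. When the GMRES method \cite{SaSc} is applied to $Ax=b$, its $k$th residual $r_k$ has the smallest Euclidean norm among the vectors $p(A)r_0$ with $p\in\pi_k$. Hence
\[
\frac{\|r_k\|}{\|r_0\|}\le\max_{\|v\|=1}\min_{p\in\pi_k}\|p(A)v\|
\le\min_{p\in\pi_k}\|p(A)\|\equiv\delta_k(A).
\]
The middle term is the \emph{worst-case GMRES} residual norm, and $\delta_k(A)$ is the \emph{ideal GMRES} approximation \cite{GrTr}.

We write $\F(A)\equiv\{\langle Av,v\rangle:\|v\|=1\}$ for the field of values, $\nu(A)$ for its distance from the origin, and
\[
\tau\equiv\nu(A)\,\nu(A^{-1})\in[0,1].
\]
Improving a result of Elman \cite{El}, Starke \cite{St} bounded worst-case GMRES by $(1-\tau)^{k/2}$ for real matrices with positive definite symmetric part. Eiermann and Ernst \cite{EiEr} extended this to all nonsingular complex matrices. The main theorem of Liesen and Tich\'y \cite[Theorem~2.1]{LiTi} is the stronger statement
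\begin{equation}\label{eq:LT}
\delta_k(A)\le(1-\tau)^{k/2}.
\end{equation}
It contains Elman's bound, since $\tau\ge\nu(A)^2/\|A\|^2$. All these results come from an estimate for a single step, which is then used $k$ times.

Other bounds use approximation in the complex plane. Suppose that $\F(A)$ lies in a compact convex set not containing $0$. Let $\Phi$ map the exterior of this set conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$, and let $\gamma=1/|\Phi(0)|$. Beckermann \cite{Be}, continuing his work with Goreinov and Tyrtyshnikov \cite{BGT}, proved that $\delta_k(A)\le(2+\gamma)\gamma^k$. The circular segment used in these papers is determined by $\nu(A)$ and by the norm or the numerical radius of $A$. Through $\|A\|\le1/\nu(A^{-1})$ it yields the convergence factor $1-\frac4{3\sqrt3}\tau+O(\tau^2)$, compared with $1-\frac12\tau+O(\tau^2)$ in \eqref{eq:LT}.

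The recent proofs of Crouzeix's conjecture \cite{Jin,LoSc} bound $\delta_k(A)$ by twice the scalar min-max value on the convex set, and this bound is never below $2\gamma^k$. Nonconvex sets are treated in \cite{BeCr13,CrGr}, and spectral constants of lenses in \cite{BeCr06}. Note that a bound with a leading constant of $2$ or more gives no information until $\gamma^k<1/2$.

Our aim is to find out how much convergence the number $\tau$ really guarantees. In Section~\ref{sec:fixed} we treat $k$ steps at once by a trace argument and prove, for every nonsingular $A$, that
\[
\delta_k(A)\le\frac1{1+2(k-1)\tau}.
\]
For $0<\tau<1$ we define $\beta\in(0,\frac\pi2)$ and $\rho$ by
\begin{equation}\label{eq:rho}
\cos^2\beta=\tau,\qquad
\rho\equiv\sin\frac{\pi\beta}{2\pi-2\beta}=1-2\tau+O(\tau^{3/2}).
\end{equation}
Then $\rho$ is strictly smaller than the factor $\sin\beta$ in \eqref{eq:LT}. In Section~\ref{sec:rate} we prove that $\delta_k(A)\le\min\{2,1+C\sqrt\tau\}\rho^k$ with an absolute constant $C$. In Section~\ref{sec:sharp} we show that, over matrices of all orders, neither the coefficient $2(k-1)$ for $k\ge2$ nor the factor $\rho$ can be improved. As $\tau\to0$, a fixed residual reduction is thus guaranteed after asymptotically one quarter of the steps predicted by \eqref{eq:LT}, and no sooner. This optimality concerns bounds in terms of $\tau$ and $k$. For an individual matrix, a bound that uses more information about $\F(A)$ may be smaller.

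\section{Proof of the bound for a fixed iteration step}\label{sec:fixed}

Suppose that $\tau>0$, and let $c\equiv\sqrt\tau$. Multiplying $A$ by a nonzero scalar changes neither $\tau$ nor $\delta_k(A)$, so we may assume that the point of $\F(A)$ closest to the origin is $c$. The closest point of $\F(A^{-1})$ is then $ce^{-i\psi}$ for some $\psi\in(-\pi,\pi]$. By convexity of the two sets,
\begin{equation}\label{eq:N}
\re\langle Ax,x\rangle\ge c\|x\|^2,\qquad
\re\big(e^{i\psi}\langle A^{-1}x,x\rangle\big)\ge c\|x\|^2
\qquad\text{for all }x.
\end{equation}
The first inequality gives $\re\langle A^{-1}x,x\rangle\ge0$, and hence $|\psi|<\pi$. If $A$ is real, both fields of values are symmetric about the real axis, and $\psi=0$.

Next we reduce ideal GMRES to GMRES by a standard minimax argument. The function $\tr(p(A)Zp(A)^H)=\|p(A)Z^{1/2}\|_F^2$ is convex in $p\in\pi_k$ and linear in $Z$, where $Z$ ranges over the compact convex set of positive semidefinite matrices of trace one. Therefore
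\begin{equation}\label{eq:minimax}
\delta_k(A)=\min_{p\in\pi_k}\max_Z\|p(A)Z^{1/2}\|_F
=\max_Z\min_{p\in\pi_k}\|p(A)Z^{1/2}\|_F.
\end{equation}
Thus $\delta_k(A)$ is the $k$th GMRES residual norm for the matrix $I_n\otimes A$ and some unit initial residual. This matrix also satisfies \eqref{eq:N}.

The last preparation handles the angle $\psi$. For $\psi=0$ it is immediate, since one can take $u=\ell/\|\ell\|$, $P=I-uu^H$ and $G=I$.

\begin{lemma}\label{lem:tri}
Let $0\ne\ell\in\C^k$ and $|\psi|<\pi$, and let $d=\sin\psi/\psi\in(0,1]$, with $d=1$ for $\psi=0$. Then there are a Hermitian positive semidefinite $P\in\C^{k\times k}$ and a vector $u\in\C^k$ such that $G\equiv e^{i\psi}P+uu^H$ is upper triangular and
\[
\|u\|\le1,\qquad \tr P\ge(k-1)d,\qquad \|G^H\ell\|\le d\,|u^H\ell|.
\]
\end{lemma}

\begin{proof}
Let $\psi\neq0$. On $L^2(0,1)$ consider the Volterra operator $(Vh)(x)=\int_0^xh$. Then $V+V^*$ is the orthogonal projection onto the span of the constant function $\mathbf 1$. Let $T=e^{-i\psi}V+e^{i\psi}V^*$, which is compact and self-adjoint. We recall the classical computation of its eigenvalues; cf.\ \cite{Ha}. If $Th=\mu h$ with $\mu\ne0$ and $h\neq0$, then $\mu h'=-2i\sin\psi\,h$ and $h(1)=e^{-2i\psi}h(0)$. Hence $\mu=\sin\psi/(\psi+j\pi)$ for some $j\in\mathbb Z$, and so $\mu\le d$. A change of scale gives
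\begin{equation}\label{eq:volterra}
\langle Th,h\rangle\le d\,|J|\,\|h\|^2
\quad\text{if $h$ vanishes outside an interval }J\subseteq[0,1].
\end{equation}
In particular, $\mathcal P\equiv dI-T$ is positive semidefinite. Put
\[
\mathcal G\equiv e^{i\psi}\mathcal P+V+V^*=de^{i\psi}(I-2i\psi V^*),
\qquad f(x)\equiv\big(xe^{-2i\psi x}\big)'.
\]
Since $f+2i\psi Vf=e^{-2i\psi x}$, we have $\|\mathcal G^*f\|=d$. Moreover, $|\langle f,\mathbf 1\rangle|=1$.

We may scale $\ell$ so that $\|\ell\|=\|f\|$. Suppose first that all entries $\ell_j$ are nonzero. Divide $[0,1]$, from left to right, into intervals $J_1,\dots,J_k$ with $\int_{J_j}|f|^2=|\ell_j|^2$. Let $h_j$ equal $f/\ell_j$ on $J_j$ and zero elsewhere. The map $E:\C^k\to L^2(0,1)$ with $Ee_j=h_j$ is an isometry, and $E\ell=f$. Take
\[
P=E^*\mathcal PE,\qquad u=E^*\mathbf 1,\qquad\text{so that}\quad G=E^*\mathcal GE .
\]
Then $\|u\|\le1$, and $G$ is upper triangular because $V^*h_j$ vanishes to the right of $J_j$. By \eqref{eq:volterra} we have $P_{jj}\ge d(1-|J_j|)$, and summation gives $\tr P\ge(k-1)d$. Finally,
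$\|G^H\ell\|\le\|\mathcal G^*f\|=d\,|\langle f,\mathbf 1\rangle|=d\,|u^H\ell|$.

If $\ell$ has zero entries, approximate it by vectors without zero entries. The corresponding $P$ and $u$ are bounded, and all assertions pass to the limit along a subsequence.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:fixed}
Let $A\in\C^{n\times n}$ be nonsingular and $\tau=\nu(A)\nu(A^{-1})$. Then, for every $k\ge1$,
\begin{equation}\label{eq:main}
\min_{p\in\pi_k}\|p(A)\|\le\frac1{1+2(k-1)\tau},
\end{equation}
and
\begin{equation}\label{eq:exp}
\min_{p\in\pi_k}\|p(A)\|\le\exp\Big(-2(k-1)\,\tau\,(1-\sqrt\tau)^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
The case $\tau=0$ is trivial. By \eqref{eq:minimax}, it suffices for \eqref{eq:main} to bound the norm $\sigma$ of the $k$th GMRES residual $r$ for a matrix $A$ satisfying \eqref{eq:N} and a unit initial residual $v$. We may assume $\sigma>0$. Since $A$ is nonsingular, the vectors $v,Av,\dots,A^kv$ are then linearly independent.

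As in \cite{WaZh,EiEr}, let the columns of $W=[w_1,\dots,w_k]$ be obtained by orthonormalizing $Av,\dots,A^kv$ in this order. Then
\[
v=Wg+r,\qquad W^Hr=0,\qquad\|g\|^2=1-\sigma^2 .
\]
The vector $A^{-1}w_j$ lies in the span of $v,w_1,\dots,w_{j-1}$. Thus $A^{-1}W=WN+v\ell^H$, where $N$ is strictly upper triangular and $\ell_1\ne0$. Equivalently,
\begin{equation}\label{eq:Y}
A^{-1}W=WY+r\ell^H,\qquad Y\equiv W^HA^{-1}W=N+g\ell^H .
\end{equation}
Take $P$, $u$, $G$ and $d$ from Lemma~\ref{lem:tri}, and set $y\equiv\re(u^HYu)$ and $t\equiv|u^H\ell|$.

We apply the first inequality in \eqref{eq:N} to $x=A^{-1}Wu$. By \eqref{eq:Y} and $\|u\|\le1$, it yields
$y\ge c(\|Yu\|^2+\sigma^2t^2)\ge c(y^2+\sigma^2t^2)$. Hence $y\ge0$ and
\begin{equation}\label{eq:circle}
(1-2cy)^2+(2c\sigma t)^2\le1 .
\end{equation}
By the second inequality in \eqref{eq:N}, the Hermitian part of $e^{i\psi}Y$ is at least $cI$. Therefore
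\[
\re\tr(GY)=\re\tr(e^{i\psi}PY)+y\ge c\tr P+y\ge d\big((k-1)c+y\big).
\]
On the other hand, $GN$ is strictly upper triangular, so
$|\tr(GY)|=|\ell^HGg|\le d\,t\sqrt{1-\sigma^2}$. It follows that
\[
(k-1)c+y\le t\sqrt{1-\sigma^2}.
\]
We multiply by $2c\sigma$, add $\sigma(1-2cy)$, and use the Cauchy--Schwarz inequality together with \eqref{eq:circle}:
\[
\sigma\big(1+2(k-1)c^2\big)\le\sigma\,(1-2cy)+\sqrt{1-\sigma^2}\,(2c\sigma t)\le1 .
\]
This proves \eqref{eq:main}.

Now let $m=\lceil1/c\rceil$. For $1\le j\le m$ we have $(j-1)\tau\le c$. Hence \eqref{eq:main} and $\log(1+x)\ge x(1-x/2)$ give $\delta_j(A)\le\exp(-2(j-1)\tau(1-c))$. Write $k$ as a sum of $\lceil k/m\rceil$ such integers $j$. The corresponding numbers $j-1$ add up to
\[
k-\lceil k/m\rceil\ge(k-1)(1-1/m)\ge(k-1)(1-c).
\]
Since $\delta_{i+j}(A)\le\delta_i(A)\delta_j(A)$, we obtain \eqref{eq:exp}.
\end{proof}

The bound \eqref{eq:main} applies to each cycle of restarted GMRES($m$). To first order in $\tau$, the guaranteed relative decrease per cycle rises from $m\tau/2$ to $2(m-1)\tau$. It is doubled for $m=2$ and tripled for $m=4$.

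\section{Proof of the bound with the optimal convergence factor}\label{sec:rate}

In this section $c=\cos\beta\in(0,1)$, and for the two lemmas we assume that both inequalities in \eqref{eq:N} are strict for $x\ne0$. The eigenvalues of $A$ then lie in the interior of the lens
\[
L_\psi\equiv\{z:\ \re z\ge c,\ \re(e^{i\psi}/z)\ge c\}.
\]
This is the part of the disk with diameter $[0,e^{i\psi}/c]$ that lies to the right of the line $\re z=c$. Its positively oriented boundary $\Gamma$ consists of a chord $\Gamma_1$ and a circular arc $\Gamma_2$.

Since the interior is nonempty, we have $1+\cos\psi>2c^2$. Thus $\cos2\alpha=2c^2-\cos\psi$ defines an angle $\alpha\in(0,\beta]$, and $\alpha=\beta$ if $\psi=0$. The angles $\phi_\pm=\psi/2\pm\alpha$ satisfy
\[
\cos\phi_+\cos\phi_-=c^2,\qquad
\cos\phi_++\cos\phi_-=2\cos\alpha\,\sqrt{c^2+\sin^2\alpha}.
\]
Hence $|\phi_\pm|<\pi/2$, the vertices of the lens are $z_\pm=ce^{i\phi_\pm}/\cos\phi_\pm$, and $z_+/z_-=e^{2s+2i\alpha}$ with a real number $s$ satisfying
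\[
\cosh s=X(\alpha),\qquad X(t)\equiv c^{-1}\cos t\,\sqrt{c^2+\sin^2t}.
\]

Let $\Phi$ be the exterior conformal map of $L_\psi$, rotated so that $\Phi(0)=1/\gamma>1$. We compute $\gamma$ as in \cite{BGT,BeCr13}. The function $e^{-i\alpha}(z-z_+)/(z-z_-)$ maps the exterior of $L_\psi$ onto the sector $|\arg w|<\pi-\alpha$. Raising it to the power $\lambda=\lambda(\alpha)$, where $\lambda(t)\equiv\pi/(2\pi-2t)$, gives a map onto the right half-plane. This map sends $\infty$ to $e^{-i\lambda\alpha}$ and $0$ to $e^{2\lambda s+i\lambda\alpha}$. Consequently,
\begin{equation}\label{eq:gamma}
\gamma=\frac{|e^{2\lambda s+i\lambda\alpha}-e^{-i\lambda\alpha}|}{e^{2\lambda s}+1},
\qquad
1-\gamma^2=\frac{\cos^2(\lambda\alpha)}{\cosh^2(\lambda s)} .
\end{equation}
For $\psi=0$ this gives $\gamma=\rho$. The first lemma shows that no other $\psi$ is worse.

\begin{lemma}\label{lem:angle}
We have $X\ge1$ on $(0,\beta]$, and
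\[
\gamma\le\rho^{1+\Delta}\le\rho,\qquad\text{where}\quad
\Delta\equiv\frac1\pi\int_\alpha^\beta\log X(t)\,dt .
\]
\end{lemma}

\begin{proof}
The identity $X(t)^2-1=c^{-2}\sin^2t\,(\cos^2t-c^2)$ shows that $X\ge1$ on $(0,\beta]$ and that $X(\beta)=1$. Let
$h(t)\equiv\log\cos(\lambda(t)t)-\lambda(t)\log X(t)$. As $\log\cosh$ is convex and $\lambda<1$, we have $\cosh(\lambda s)\le(\cosh s)^\lambda$. Thus \eqref{eq:gamma} gives $1-\gamma^2\ge e^{2h(\alpha)}$, while $1-\rho^2=e^{2h(\beta)}$.

From now on $\lambda=\lambda(t)$ with $0<t\le\beta$. We have $\lambda'=2\lambda^2/\pi\ge1/(2\pi)$ and $(\lambda t)'=2\lambda^2$. Since $c^2+\sin^2t\le1$,
\[
-(\log X)'=\tan t-\frac{\sin t\cos t}{c^2+\sin^2t}\le\sin^2t\,\tan t .
\]
It follows that
\begin{equation}\label{eq:hprime}
h'(t)\le-\frac{\log X(t)}{2\pi}-\lambda\big[2\lambda\tan(\lambda t)-\sin^2t\,\tan t\big].
\end{equation}
We claim that the bracket is nonnegative. Put $\eta=\pi/2-t$, $x=2\eta/\pi\in(0,1)$, and $y=\pi/2-\lambda t=2\lambda\eta=2\eta/(1+x)$. The claim then reads
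\begin{equation}\label{eq:tan}
\frac{\tan y}y\le\frac{\tan\eta}\eta\,(1+\tan^2\eta).
\end{equation}
With $b_j=(j-\frac12)\pi$ we have $\tan y/y=\sum_{j\ge1}2/(b_j^2-y^2)$, $\sum2/b_j^2=1$ and $\sum2/b_j^4=1/3$. Hence
\[
\frac{\tan y}y\le1+\frac{y^2/3}{1-4y^2/\pi^2}=1+\frac{4\eta^2}{3(1-x)(1+3x)} .
\]
The right hand side of \eqref{eq:tan} is at least $1+\eta^2/3+\tan^2\eta$. For $x\le2/3$ this suffices, because $(1-x)(1+3x)\ge1$. For $x>2/3$, the first term of the series gives $\tan\eta\ge4\eta/(\pi^2(1-x))$, and so
\[
\tan^2\eta\ge\frac{48\,\eta^2}{\pi^4(1-x)}\ge\frac{4\eta^2}{9(1-x)}\ge\frac{4\eta^2}{3(1-x)(1+3x)} .
\]
This proves \eqref{eq:tan}. Integrating \eqref{eq:hprime} over $[\alpha,\beta]$ now gives $1-\gamma^2\ge e^{\Delta}(1-\rho^2)$. By Bernoulli's inequality, $\gamma^2\le1-(1+\Delta)(1-\rho^2)\le\rho^{2(1+\Delta)}$.
\end{proof}

The second inequality in \eqref{eq:N} is equivalent to $\|A-\frac{e^{i\psi}}{2c}I\|\le\frac1{2c}$, so that $\F(A)\subseteq L_\psi$. Lemma~\ref{lem:angle} and \cite{Be} therefore already give $\delta_k(A)\le(2+\rho)\rho^k$. The remaining task is to bring the constant close to one. We use the integral representation of Faber polynomials from \cite{Be}, and we shift its kernel by a multiple of the identity, a device used in \cite{BeCr13,CrGr}. Here the shift is absorbed into the polynomial, whose value at the origin is then controlled by the Poisson formula.

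\begin{lemma}\label{lem:faber}
For every $k\ge1$ we have $\delta_k(A)\le\min\{2,\,3-4\alpha/\pi\}\,\gamma^k$.
\end{lemma}

\begin{proof}
On $\Gamma$ consider the Hermitian matrix-valued measure
\[
d\mu(z,A)\equiv\frac1{2\pi i}\Big((zI-A)^{-1}dz-(zI-A)^{-H}d\bar z\Big),
\]
whose total mass is $2I$. If $\xi$ is the outer unit normal at $z$, then
\[
2\pi\,d\mu(z,A)=(zI-A)^{-H}\big(\bar\xi(zI-A)+\xi(zI-A)^H\big)(zI-A)^{-1}|dz| .
\]
This is positive semidefinite on $\Gamma_1$ by the first inequality in \eqref{eq:N}. The map $z\mapsto1/z$ takes $\Gamma_2$ to a positively oriented piece of the boundary of the half-plane $\re(e^{i\psi}w)\ge c$, which contains $\F(A^{-1})$. By the same argument, $d\mu(1/z,A^{-1})$ is positive semidefinite on $\Gamma_2$. The identity $(z^{-1}I-A^{-1})^{-1}d(z^{-1})=((zI-A)^{-1}-z^{-1}I)\,dz$ shows that
\[
d\mu(1/z,A^{-1})=d\mu(z,A)-\tfrac1\pi\,I\,d\arg z .
\]
Let $dM$ equal $d\mu(z,A)$ on $\Gamma_1$ and $d\mu(1/z,A^{-1})$ on $\Gamma_2$. This measure is positive semidefinite and has total mass $(2-a)I$, where $a\equiv2\alpha/\pi$.

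Let $F_k$ be the Faber polynomial, that is, the polynomial part of $\Phi^k$ at infinity. The functions $\Phi^k-F_k$ and $\Phi^{-k}$ are analytic outside $L_\psi$, continuous up to $\Gamma$, and vanish at infinity. On $\Gamma$ we have $\overline{\Phi^k}=\Phi^{-k}$. Since the eigenvalues of $A$ lie inside $\Gamma$ and the origin lies outside, Cauchy's formula gives
\[
\int_\Gamma\Phi^k\,d\mu(z,A)=F_k(A),\qquad
\frac1\pi\int_\Gamma\Phi^k\,d\arg z=F_k(0)-\gamma^{-k}-\gamma^k .
\]
The polynomial $q\equiv F_k-\frac1\pi\int_{\Gamma_2}\Phi^k\,d\arg z$ thus satisfies $q(A)=\int_\Gamma\Phi^k\,dM$. As $|\Phi|=1$ on $\Gamma$, the Cauchy--Schwarz inequality yields $\|q(A)\|\le2-a$. Moreover,
\[
q(0)=\gamma^{-k}+\gamma^k-\int_{\Gamma_1}\Phi^k\,d\omega,
\qquad d\omega\equiv\tfrac1\pi|d\arg z|,\quad\omega(\Gamma_1)=a .
\]
Hence $|q(0)|\ge\gamma^{-k}+\gamma^k-a\ge(1-a/2)(\gamma^{-k}+\gamma^k)$, and the choice $p=q/q(0)$ gives $\delta_k(A)\le2\gamma^k$.

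The function $1+\re\Phi^{-k}$ is nonnegative, bounded and harmonic in the half-plane $\re z<c$, and the Poisson measure of this half-plane at the origin is $\omega$. Discarding the part of the boundary line outside $\Gamma_1$, we find
\[
1+\gamma^k\ge\int_{\Gamma_1}(1+\re\Phi^{-k})\,d\omega=a+\re\int_{\Gamma_1}\Phi^k\,d\omega .
\]
Thus $|q(0)|\ge\gamma^{-k}-(1-a)$. Together with $\delta_k(A)|q(0)|\le2-a$ and $\delta_k(A)\le1$, this gives $\delta_k(A)\gamma^{-k}\le3-2a$.
\end{proof}

Combining these lemmas with Theorem~\ref{thm:fixed}, we obtain the second main result.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ with the following property. If $A\in\C^{n\times n}$ is nonsingular, $0<\tau=\nu(A)\nu(A^{-1})<1$, and $\rho$ is given by \eqref{eq:rho}, then for every $k\ge1$,
\begin{equation}\label{eq:rate}
\min_{p\in\pi_k}\|p(A)\|\le\min\{2,\,1+C\sqrt\tau\}\,\rho^k .
\end{equation}
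If $A$ is real, one can take $C=2$.
\end{theorem}

\begin{proof}
The right hand side is continuous in $c=\sqrt\tau$, and \eqref{eq:exp} was derived from \eqref{eq:N} alone. We may therefore decrease $c$ slightly, which makes \eqref{eq:N} strict, and pass to the limit at the end. With $\varepsilon\equiv\pi/2-\alpha$, the two lemmas give
\begin{equation}\label{eq:both}
\delta_k(A)\le\min\{2,\,1+4\varepsilon/\pi\}\,\rho^{k(1+\Delta)} .
\end{equation}
For real $A$ we have $\varepsilon=\arcsin c\le\pi c/2$, and the assertion follows. For complex $A$, \eqref{eq:both} supplies the constant $2$. It remains to show that $\delta_k(A)\rho^{-k}\le1+O(c)$ as $c\to0$, with an absolute implied constant. We distinguish three cases.

If $k\log(1/\rho)\le16$, then $kc^2=O(1)$ by \eqref{eq:rho}. From \eqref{eq:exp} and \eqref{eq:rho} we get $\delta_k(A)\rho^{-k}\le\exp(2c^2+O(kc^3))=1+O(c)$.

If $\varepsilon\le20c$, then \eqref{eq:both} gives $\delta_k(A)\rho^{-k}\le1+80c/\pi$.

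Finally, let $k\log(1/\rho)>16$ and $\varepsilon>20c$. For $\eta\in[\varepsilon/4,\varepsilon/2]$ the point $t=\pi/2-\eta$ lies in $[\alpha,\beta]$, and
\[
X(t)\ge\frac{\sin2\eta}{2c}\ge\frac{2\eta}{\pi c}>\frac{10}\pi>e .
\]
Hence $\Delta\ge\varepsilon/(4\pi)$ and $\rho^{k\Delta}\le e^{-4\varepsilon/\pi}$. Now \eqref{eq:both} gives $\delta_k(A)\le\rho^k$.
\end{proof}

We have $1/(1+2\tau)\le1-\tau$ for $\tau\le\frac12$, and $2\rho^2\le2\sin^2(2\beta/3)\le1-\tau$ for $\tau\ge\frac12$. By submultiplicativity, the two theorems and the case $k=1$ of \eqref{eq:LT} therefore imply \eqref{eq:LT} for all $k$.

\section{Notes about the sharpness of Theorems~\ref{thm:fixed} and~\ref{thm:rate}}\label{sec:sharp}

For $0<\tau<1$ let $S_k(\tau)$ be the supremum of $\delta_k(A)$ over nonsingular complex matrices of all orders with $\nu(A)\nu(A^{-1})=\tau$. This is the best possible right hand side in \eqref{eq:LT}. To bound it from below we use the lens $L_0$, whose vertices are $e^{\pm i\beta}$, and the number
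\[
E_k\equiv\min_{p\in\pi_k}\max_{z\in L_0}|p(z)| .
\]
The min-max value is the same on a suitable finite subset of $L_0$; see \cite{RiSh}. Add to this subset its complex conjugates and the two vertices, and let $A$ be a real normal matrix with the resulting set as its spectrum. Then $\nu(A)=\nu(A^{-1})=c$ and $\delta_k(A)=E_k$, so $S_k(\tau)\ge E_k$. Ideal and worst-case GMRES agree for normal matrices \cite{GrGu,Jo}. The following lower bounds therefore also hold for actual GMRES residuals.

\begin{proposition}\label{prop:lower}
For $0<\tau<1$ and $k\ge1$ we have $E_k\ge\rho^k$ and $E_k\ge2(\frac12\sin\beta)^k$. For fixed $k\ge2$ and $\tau\to0$,
\begin{equation}\label{eq:lower}
E_k\ge1-2(k-1)\tau-O(\tau^2).
\end{equation}
\end{proposition}

\begin{proof}
Let $p\in\pi_k$ attain $E_k$. The maximum principle for $p/\Phi^k$ outside $L_0$, that is, the Bernstein--Walsh inequality, gives $E_k\ge\rho^k$.

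Next let $t_j=\cos(j\pi/k)$ for $0\le j\le k$. The points $c+it_j\sin\beta$ lie in $L_0$ and have modulus at most one. Lagrange interpolation at these points gives
\[
1=p(0)\le\frac{E_k}{\sin^k\beta}\sum_{j}\prod_{l\ne j}|t_j-t_l|^{-1}=\frac{2^{k-1}E_k}{\sin^k\beta},
\]
since the sum is the leading coefficient of the $k$th Chebyshev polynomial.

For \eqref{eq:lower} we substitute $\zeta=1-2cz$ and write $q(\zeta)=p(z)$, so that $q(1)=1$. The lens becomes $\{|\zeta|\le1,\ \re\zeta\le1-2\tau\}$. Its vertices are $e^{\pm i\theta}$ with $\theta^2=4\tau+O(\tau^2)$. For small $\tau$ it contains the roots of unity $\xi_j=e^{2\pi ij/k}$, $1\le j<k$, and the disk $|\zeta|\le\frac12$. Since $|q|\le1$ on this disk, the coefficients of $q$ remain bounded as $\tau\to0$. Put
\[
\eta_j=\frac{4\tau}{(k-1)|1-\xi_j|^2},\qquad\eta=\sum_{j=1}^{k-1}\eta_j,
\]
and define the linear functional
\[
\Lambda(q)=\frac{1-\eta}{k-1}\Big(\frac12\sum_\pm e^{\mp i(k-1)\theta}q(e^{\pm i\theta})+(k-2)\,q(1-2\tau)\Big)+\sum_{j=1}^{k-1}\eta_j\,q(\xi_j).
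\]
For small $\tau$ the moduli of its weights add up to one, so $|\Lambda(q)|\le E_k$. For $0\le m\le k$, conjugate symmetry and the discrete Parseval identity give
\[
\sum_{j=1}^{k-1}\frac{1-\xi_j^m}{|1-\xi_j|^2}
=\frac12\sum_{j=1}^{k-1}\Big|\sum_{l=0}^{m-1}\xi_j^l\Big|^2=\frac{m(k-m)}2 .
\]
Therefore
\begin{align*}
\Lambda(\zeta^m)&=1-\frac{2\tau}{k-1}\big((m-k+1)^2+(k-2)m+m(k-m)\big)+O(\tau^2)\\
&=1-2(k-1)\tau+O(\tau^2).
\end{align*}
The coefficients of $q$ are bounded and add up to one. Hence $\Lambda(q)$ has the same expansion, and \eqref{eq:lower} follows.
\end{proof}

\begin{corollary}\label{cor:sharp}
For $0<\tau<1$ and all $k\ge1$,
\[
\rho^k\le S_k(\tau)\le\min\{2,\,1+C\sqrt\tau\}\,\rho^k .
\]
For fixed $k$, the ratio $S_k(\tau)/\rho^k$ tends to $2$ as $\tau\to1$. For fixed $k\ge2$, we have $S_k(\tau)=1-2(k-1)\tau+O(\tau^2)$ as $\tau\to0$. Moreover,
\[
S_k(\tau)=(1-\tau)^{(2+o(1))(k-1)}\qquad\text{as $\tau\to0$, uniformly in }k\ge2 .
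\]
\end{corollary}

\begin{proof}
The first three statements combine Theorems~\ref{thm:fixed} and~\ref{thm:rate} with Proposition~\ref{prop:lower}, using that $\rho/\sin\beta\to\frac12$ as $\beta\to0$. In the last statement, the upper bound on $S_k(\tau)$ follows from \eqref{eq:exp}. For the lower bound, fix $k_0\ge2$. If $k>k_0$, then $S_k(\tau)\ge\rho^k\ge\rho^{(1+1/k_0)(k-1)}$, and $\rho=(1-\tau)^{2+o(1)}$ by \eqref{eq:rho}. The finitely many steps $2\le k\le k_0$ are covered by \eqref{eq:lower}. Since $k_0$ is arbitrary, the assertion follows.
\end{proof}

The exact value of $S_k(\tau)$ for given $\tau$ and $k\ge2$ is not determined here.

\end{document}
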